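# Membership Privacy of Exact Means: Every High-Dimensional Continuous Population Is Traceable

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Biomedical studies routinely publish the mean of every marker they measure. Membership inference against these means is well understood for independent, light-tailed markers and for jointly Gaussian ones, but expression profiles need not fit either model. Could some population, through its dependencies or its tails, protect all participants without any added noise?

In this paper, we show that no continuous population does so in high dimension. We consider the exact means of $n$ independent profiles and an adversary who knows the population. For every density on $\mathbb R^m$, the likelihood-ratio test with false-positive rate at most $\alpha\le 1/2$ flags at least one true participant with probability 0.99 once $m\ge Cn\ln(n/\alpha)$, where $C$ is an absolute constant. This threshold has the optimal order for $\alpha\le n^{-4}$, and at small $\alpha$ one participant cannot be improved to two. Using the polynomial Freiman–Ruzsa theorem, we extend the result to every discrete population, with $m$ replaced by an effective affine dimension. We also prove that, for $m\gg n\ln n$, no density improves on the Gaussian's privacy exponent by more than a factor $1/\ln 2+o(1)$. Finally, for independent and not almost constant markers, we give an attack on the typical participant that needs $O(n)$ markers and no moment assumption.

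**Keywords:** Membership privacy; Noiseless privacy; Young's inequality; Additive combinatorics

## 1. INTRODUCTION

Molecular studies measure hundreds or thousands of markers on a small number of people, and then publish the averages. Homer et al. [15] showed that such averages can reveal who took part. For independent genotypes, the attack succeeds once the number $m$ of markers is large compared to the number $n$ of participants [20].

Backes et al. [3] carried this attack over to microRNA (miRNA) expressions, which are real-valued and correlated. Modeling the markers as independent Gaussians, they derived a threshold of order $n^2$ and concluded that, in theory, such data scale more favorably than genotypes. They regarded independence as the adversary's best case, and left correlated markers for future work.

Their derivation omits the sampling noise of the other $n-1$ participants, and the Gaussian threshold is in fact of order $n$ [2, 14]. Their analysis nevertheless suggests a question that the Gaussian calculation does not settle: **is there any real-valued population for which exact means stay private up to $n^2$ markers, or even much beyond $n$?** The population may have any dependence structure, any number of scales, and no moments at all, so attacks built on a covariance matrix do not answer this.

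**Contributions.** Throughout, the participants are drawn independently from a population known to the adversary, and the means are released exactly.

First, we treat independent markers, none of which takes a single value with probability $1-1/n$ or more. A Fourier test then has both error rates at most $e^{-m/(30n)}$, whatever the marginals (Theorem 4).

Second, we drop independence. For every density on $\mathbb R^m$ with $m\ge9$, some attack has power at least $0.3/(n-1)$, and its power exceeds its false-positive rate by a factor of at least $\exp\big((\tfrac{\ln 2}{2}m-\sqrt m)/(n-1)\big)$ (Theorem 5).

Third, our main result shows that this leakage is not confined to a few unlucky studies. For every density, and any fixed confidence level, $O(n\ln(n/\alpha))$ markers suffice to flag at least one participant at false-positive rate $\alpha\le1/2$ (Theorem 6). The same holds for every discrete population whose effective dimension is that large.

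Finally, we show what a population can achieve. The Gaussian matches the order of the main threshold for $\alpha\le n^{-4}$ (Theorem 7). At small $\alpha$, a Gaussian mixture can protect all participants but one, in any dimension (Theorem 8).

**Organization.** Section 2 gives the model and the tools we cite. Section 3 presents the attacks, and Section 4 the limits on them. We discuss related work in Section 5 and conclude in Section 6.

## 2. PRELIMINARIES

In this section, we define populations and attacks, and then state three published results that we use.

### 2.1 Populations

A *profile* is a vector in $\mathbb R^m$, and a *population* is a probability distribution $P$ on profiles. A *pool* consists of $n\ge2$ independent profiles $X_1,\dots,X_n\sim P$. Releasing its means is equivalent to releasing $S=X_1+\dots+X_n$.

We call $P$ *continuous* if it has a Lebesgue density, and *discrete* if it is carried by a countable set. In the discrete case, densities and integrals refer to counting measure on the countable group generated by the atoms. We fix a Borel density $f$ of $P$ and write $f_k$ for its $k$-fold convolution, defined pointwise.

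**Definition 1 (Effective dimension).** *With $H$ ranging over the affine subspaces of $\mathbb R^m$, let*

$$d_n(P)=\inf_H\Big(\dim H+\ln\frac1{\Pr[S\in H]}\Big).$$

Every continuous population has $d_n(P)=m$. For a discrete example, suppose that no marker takes any value with probability above $1-c$, given the preceding markers. On a $k$-dimensional affine subspace, $m-k$ coordinates are determined by the preceding ones. Hence $\Pr[X_1\in H]\le(1-c)^{m-k}$, as in Odlyzko's lemma [19]. Conditioning on the other members gives the same bound for $S$, so $d_n(P)\ge cm$.

### 2.2 Threat Model

The adversary knows $P$ and $n$, and has no computational limits. An *attack* is a possibly randomized test that receives a victim's profile and $S$, and may *flag* the victim. Let $X_0\sim P$ be independent of the pool. The *false-positive rate* $\alpha$ is the probability of flagging $X_0$, and the *power* $\beta$ is the probability of flagging $X_1$.

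**Definition 2 (Tracing).** *An attack traces a pool if it flags at least one of its members.*

For $k\ge2$, define

$$L_k(x,s)=\frac{f_{k-1}(s-x)}{f_k(s)},$$

with $L_k(x,s)=0$ when $f_k(s)\in\{0,\infty\}$. Then

$$\int f(x)L_k(x,s)\,dx\le1\quad\text{for every }s.\tag{1}$$

The function $L=L_n$ is the likelihood ratio of $(X_1,S)$ to $(X_0,S)$. The *likelihood-ratio (LR) test at level $\alpha$* flags $x$ when $L(x,S)>1/\alpha$. By (1) and Markov's inequality, its false-positive rate is at most $\alpha$.

### 2.3 Convolution and Sumset Inequalities

**Theorem 1 (Sharp Young inequality [5, 8]).** *Let $a,b,c\in(0,1)$ with $a+b+c=2$, and put $\kappa_a=(1-a)^{1-a}/a^a$. For probability densities $u,v,w$ on $\mathbb R^m$,*

$$\iint u(x)^a\,v(y)^b\,w(x+y)^c\,dx\,dy\le(\kappa_a\kappa_b\kappa_c)^{m/2}.$$

In the next two statements, $K\ge2$ and $C$ is an absolute constant.

**Theorem 2 (Balog–Szemerédi–Gowers; see [21, Section 2.5]).** *Let $A$ be a finite nonempty subset of an abelian group with at least $|A|^3/K$ solutions of $a_1+a_2=a_3+a_4$. Then some $A'\subseteq A$ has $|A'|\ge K^{-C}|A|$ and $|A'+A'|\le K^C|A'|$.*

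**Theorem 3 (Weak polynomial Freiman–Ruzsa theorem [12, Theorem 1.3], [13]).** *Let $A\subset\mathbb Z^\ell$ be finite and nonempty with $|A+A|\le K|A|$. Then some $A'\subseteq A$ with $|A'|\ge K^{-C}|A|$ has an affine span of dimension at most $C\ln K$.*

## 3. MEMBERSHIP INFERENCE ATTACK

In this section, we first attack independent markers, and then arbitrary dependent ones. We close by evaluating the explicit bound at the study sizes of [3].

### 3.1 Analytical Results

#### 3.1.1 Independent Markers

Without moments, the victim's profile cannot simply be correlated with the means. We correlate complex exponentials instead, choosing one frequency per marker.

**Theorem 4.** *Suppose that the $m$ markers are independent, and that each takes every single value with probability less than $1-1/n$. Then some attack has $\alpha\le e^{-m/(30n)}$ and $1-\beta\le e^{-m/(30n)}$.*

PROOF. By Wiener's lemma, the long-run average of the squared modulus of a characteristic function equals the sum of the squared atom masses. For each marker, this sum is less than $1-1/n$. By continuity, marker $j$ thus has a frequency $\theta_j$ at which its characteristic function takes a value $\phi_j$ with $|\phi_j|^2=1-1/n$. For a victim $x$ and a sum $s$, define

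$$Z_j=\operatorname{Re}\Big[\big(e^{-i\theta_jx_j}-\bar\phi_j\big)\,e^{i\theta_js_j}\,\big(\bar\phi_j/|\phi_j|\big)^{n-1}\Big].$$

Under either hypothesis, the $Z_j$ are independent, $|Z_j|\le2$, and $E[Z_j^2]\le1-|\phi_j|^2=1/n$. For a non-member, $E[Z_j]=0$. For a member,

$$E[Z_j]=(1-|\phi_j|^2)\,|\phi_j|^{n-1}\in\Big[\frac1{\sqrt e\,n},\frac1n\Big].$$

Flag the victim when $\sum_jZ_j>\tau:=m/(2\sqrt e\,n)$. Since $|Z_j-E[Z_j]|\le3$, Bernstein's inequality bounds both error rates by

$$\exp\Big(-\frac{\tau^2}{2m/n+2\tau}\Big)\le e^{-m/(30n)}.\qquad\square$$

Hence no choice of continuous marginals restores the $n^2$ threshold. Any such protection would have to come from dependence.

#### 3.1.2 Dependent Markers

Our replacement for independence is the following fact: adding two independent copies of a continuous vector tends to lower the density by a factor exponential in $m$. Put

$$D=\frac{\ln2}{2}\,m-\sqrt m.$$

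**Lemma 1.** *Let $m\ge9$, let $V,W$ be independent with Lebesgue density $u$ on $\mathbb R^m$, and let $h=u*u$. Then*

$$\Pr\big[u(V)u(W)\le e^{2D}h(V+W)^2\big]\le1/e.$$

PROOF. Let $t=1/\sqrt m\le1/3$. Apply Theorem 1 to $u,u,h$ with $a=b=1-t$ and $c=2t$. We have $\kappa_{1-t}^2\kappa_{2t}=4^{-t}e^{\omega(t)}$, where

$$\omega(t)=(1-2t)\ln(1-2t)-2(1-t)\ln(1-t)=\sum_{k\ge2}\frac{(2^k-2)t^k}{k(k-1)}.$$

The coefficients are nonnegative, so $\omega(t)\le9\,\omega(1/3)\,t^2\le2t^2$. Therefore

$$E\Big[\Big(\frac{h(V+W)^2}{u(V)u(W)}\Big)^t\Big]\le e^{-mt\ln2+mt^2}.$$

Markov's inequality bounds the probability in question by $e^{2tD-mt\ln2+mt^2}=e^{-1}$. □

**Theorem 5.** *For every continuous population on $\mathbb R^m$ with $m\ge9$, some attack has*

$$\beta\ge\frac{0.3}{n-1}\qquad\text{and}\qquad\alpha\le\beta\,e^{-D/(n-1)}.$$

PROOF. Let $Y_1,\dots,Y_{2n-2}\sim P$ be independent, with partial sums $T_k$. Apply Lemma 1 to $V=T_{n-1}$ and $W=T_{2n-2}-T_{n-1}$. By symmetry between $V$ and $W$, with probability at least $(1-1/e)/2>0.3$ we have

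$$e^D<\frac{f_{n-1}(T_{n-1})}{f_{2n-2}(T_{2n-2})}=\prod_{k=n}^{2n-2}L_k(Y_k,T_k).$$

The product has $n-1$ factors. By the union bound, some fixed $k\ge n$ satisfies

$$\Pr\big[L_k(Y_k,T_k)>e^{D/(n-1)}\big]\ge\frac{0.3}{n-1}.$$

The adversary adds $k-n$ simulated profiles to $S$, obtaining $S'$, and flags $x$ when $L_k(x,S')>e^{D/(n-1)}$. The last display is the bound on the power. The bound on $\alpha$ holds because $L_k$ is the likelihood ratio for this padded pool. □

In particular, suppose that every attack obeys $\beta\le e^\epsilon\alpha+\delta$ with $\delta\le0.15/n$. Then $\epsilon\ge D/(n-1)-\ln2$. For continuous populations, such a guarantee with constant $\epsilon$ therefore requires $m=O(n)$.

#### 3.1.3 Tracing Almost Every Pool

Theorem 5 leaves open that the attack flags many members in a few pools and nobody in the rest. To exclude this, we assume that a fraction $\gamma$ of the pools is untraced. We then build two larger independent pools, each of which hides every member of the other. Adding their sums will lower the density too little.

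Let $\mathcal E\subseteq(\mathbb R^m)^n$ be a Borel set of pools that is invariant under permuting the members. We say that a pool $A$ *covers* a profile $y$ if replacing some member of $A$ by $y$ yields a pool in $\mathcal E$.

**Lemma 2 (Mutual covering).** *Suppose that $P^n(\mathcal E)\ge\gamma>0$, and let $r=\lceil21\gamma^{-1}\ln(e/\gamma)\rceil$. There is a population $Q\le\gamma^{-2/n}P$ with the following property. For independent pools $A_1,\dots,A_r,B_1,\dots,B_r\sim Q^n$, with probability at least $9/10$, every member of every $A_i$ is covered by some $B_j$, and every member of every $B_i$ is covered by some $A_j$.*

PROOF. We first choose $Q$ so that every profile is covered with probability at least $\gamma/2$. For $w\in L^\infty(P)$ with $0\le w\le1$, put

$$a(w)=\int w\,dP,\qquad F(w)=\int_{\mathcal E}w(x_1)\cdots w(x_n)\,dP^n.$$

Both functionals are weak-\* continuous. For $F$, this follows by approximating $1_{\mathcal E}$ in $L^1(P^n)$ by linear combinations of indicators of rectangles, on which the integral factorizes.

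Thus $F/a^{n/2}$ attains a maximum on the weak-\* compact set $\{0\le w\le1,\ a(w)\ge\gamma^{2/n}\}$. Taking $w=1$ shows that this maximum is at least $\gamma$. Since $F\le a^n$, every $w$ with $0<a(w)<\gamma^{2/n}$ has a smaller ratio. The maximizer $w$ is therefore optimal among all nonzero weights.

Let $Q=wP/a(w)$. Then $Q\le\gamma^{-2/n}P$ and $p:=Q^n(\mathcal E)=F(w)/a(w)^n\ge\gamma$. For a Borel set $G$, replace $w$ by $w(1-s1_G)$ with $s\ge0$, and differentiate the logarithm of the ratio at $s=0$. By symmetry of $\mathcal E$ and optimality of $w$,

$$-\frac np\,Q^n(\mathcal E\cap\{x_1\in G\})+\frac n2\,Q(G)\le0.$$

As $G$ is arbitrary, $Q$-almost every $y$ has $Q^{n-1}\{z:(y,z)\in\mathcal E\}\ge p/2$. Hence, for $A\sim Q^n$ and almost every fixed $y$,

$$\Pr[A\text{ covers }y]\ge\gamma/2.\tag{2}$$

Next, we show that pools in $\mathcal E$ cover nearly everyone. Let $Y\sim Q$ be independent of $A$, and consider the $n+1$ pools obtained by deleting one profile from $(A,Y)$. The event that $A\in\mathcal E$ and $A$ does not cover $Y$ says exactly that $A$ is the only one of them in $\mathcal E$. The $n+1$ events of this form are disjoint and equally likely, so

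$$\Pr[A\in\mathcal E,\ A\text{ does not cover }Y]\le\frac1{n+1}.\tag{3}$$

Now fix a member $Y$ of one of the pools $B_i$. Given $Y$, the pools $A_j$ are independent. Using (3) for one of them and (2) for the others,

$$\Pr[\text{some }A_j\in\mathcal E,\text{ but no }A_j\text{ covers }Y]\le\frac{r(1-\gamma/2)^{r-1}}{n+1}.$$

The probability that no $A_j$ lies in $\mathcal E$ is at most $(1-\gamma)^r$. The same bounds hold with the two sides exchanged. Summing over all $2rn$ members, the total failure probability is at most

$$2r^2(1-\gamma/2)^{r-1}+2(1-\gamma)^r\le4r^2e^{-\gamma(r-1)/2}.$$

With $\ell=\ln(e/\gamma)\ge1$, we have $21\ell/\gamma\le r\le22\ell/\gamma$. The bound is thus at most $1936\,\ell^2e^{-8.5\ell-1.5}\le1936\,e^{-10}<1/10$. □

Inequality (3) is what keeps $r$ independent of $n$. Using (2) alone would cost a factor $\ln n$.

The next lemma says that a member who is hidden in a small pool stays hidden in a larger one, even after the change of population. Let $g\le\gamma^{-2/n}f$ be a density of $Q$, and define $g_k$ and $L_k^Q$ from $g$ as in Section 2.

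**Lemma 3.** *Let $k\ge n$, and let $Y_1,\dots,Y_k\sim Q$ be independent, with partial sums $T_i$. For every $M>0$,*

$$\Pr\big[L_k^Q(Y_1,T_k)>M\,L(Y_1,T_n)\big]\le\frac1{\gamma^2M}.$$

PROOF. Almost surely, $f_n(T_n)$ and $L(Y_1,T_n)$ are positive and finite. Where this holds, the density of $(Y_1,T_n)$ satisfies

$$g(y)g_{n-1}(s-y)\le\gamma^{-2}g(y)f_n(s)L(y,s).$$

The vector $Z=T_k-T_n$ is independent of $(Y_1,T_n)$. Applying (1) to $Q$ gives

$$E\Big[\frac{L_k^Q(Y_1,T_k)}{L(Y_1,T_n)}\Big]\le\gamma^{-2}\,E\int f_n(s)\int g(y)L_k^Q(y,s+Z)\,dy\,ds\le\gamma^{-2}.$$

Markov's inequality finishes the proof. □

For discrete populations, we also need a substitute for Lemma 1.

**Lemma 4.** *Let $V,W$ be independent with probability mass function $u$ on $\mathbb R^m$, let $h=u*u$, and let $\Delta\ge3$. Suppose that $\max\{u(V),u(W)\}\le e^\Delta h(V+W)$ with probability at least $4/5$. Then some affine subspace $H$ has $\dim H\le C\Delta$ and $\Pr[V\in H]\ge e^{-C\Delta}$, where $C$ is an absolute constant.*

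PROOF. Put $K=e^\Delta>20$. We have $E[h(V+W)/u(V)]\le\sum_wu(w)\sum_vh(v+w)=1$, and likewise for $W$. So, with probability at least $4/5-2/K\ge0.7$, both $u(V)$ and $u(W)$ are within a factor $K$ of $h(V+W)$.

For $j\in\mathbb Z$, define

$$\Gamma_j=\{v:K^{j-1}<u(v)\le K^{j+2}\},\qquad\Lambda_j=\{z:K^j<h(z)\le K^{j+1}\},$$

and let $q_j=\Pr[V,W\in\Gamma_j,\ V+W\in\Lambda_j]$. Then $\sum_jq_j\ge0.7$, while $\sum_j\sqrt{q_j}\le\sum_j\Pr[V\in\Gamma_j]=3$. Hence $\sup_jq_j\ge(0.7/3)^2>1/K$.

Fix $j$ with $q_j\ge1/K$, and put $\lambda=K^j$. Then $|\Gamma_j|\le K/\lambda$ and $|\Lambda_j|\le1/\lambda$. At least $K^{-5}\lambda^{-2}$ pairs from $\Gamma_j$ have their sum in $\Lambda_j$, so $|\Gamma_j|\ge K^{-5/2}/\lambda$. By Cauchy–Schwarz, the number of solutions of $a_1+a_2=a_3+a_4$ in $\Gamma_j$ is at least

$$K^{-10}\lambda^{-3}\ge K^{-13}|\Gamma_j|^3.$$

The group generated by $\Gamma_j$ is isomorphic to some $\mathbb Z^\ell$. Theorems 2 and 3 give a subset $\Gamma'\subseteq\Gamma_j$ of size at least $K^{-O(1)}|\Gamma_j|$ whose affine span in $\mathbb R^\ell$ has dimension $O(\Delta)$. The isomorphism extends to a linear map $\mathbb R^\ell\to\mathbb R^m$, which cannot increase this dimension. Let $H$ be the affine span of $\Gamma'$ in $\mathbb R^m$. Each point of $\Gamma'$ has mass above $\lambda/K$, so $\Pr[V\in H]\ge K^{-O(1)}$. □

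We can now prove the main result.

**Theorem 6.** *There is an absolute constant $C$ such that the following holds for all $n\ge2$ and $\alpha,\gamma\in(0,1/2]$. If $P$ is continuous or discrete and*

$$d_n(P)\ge C\,\frac{\ln(1/\gamma)}{\gamma}\;n\ln\frac n{\alpha\gamma},\tag{4}$$

*then the LR test at level $\alpha$ traces the pool with probability greater than $1-\gamma$. For continuous $P$, it suffices that $D\ge\Delta$, where*

$$\Delta=N\ln\frac{20N^2}{\alpha\gamma^2},\qquad N=n\big\lceil21\gamma^{-1}\ln(e/\gamma)\big\rceil.$$

PROOF. Let $\mathcal E$ be the set of pools in which the test flags nobody, and suppose that $P^n(\mathcal E)\ge\gamma$. Draw the $2r$ pools of Lemma 2, and note that $N=rn$. Let $V$ be the sum of all members of the $A_j$, and $W$ the sum of all members of the $B_j$. These sums are independent with density $g_N$.

List the members of the $B_j$ as $Y_1,\dots,Y_N$, and put $T_i=V+Y_1+\dots+Y_i$. Almost surely,

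$$\frac{g_N(V)}{g_{2N}(V+W)}=\prod_{i=1}^NL^Q_{N+i}(Y_i,T_i).\tag{5}$$

Let $U_{j,l}$ be the sum of $A_j$ without its $l$-th member. The profile $Y_i$ and the $n-1$ summands of $U_{j,l}$ are among the $N+i$ independent summands of $T_i$. By Lemma 3 with $M=20N^2/\gamma^2$, the inequality

$$L^Q_{N+i}(Y_i,T_i)\le M\,L(Y_i,Y_i+U_{j,l})\tag{6}$$

fails with probability at most $1/(20N^2)$. There are $N^2$ triples $(i,j,l)$, and as many again with the two sides exchanged. So, with probability at least $4/5$, all these inequalities and the conclusion of Lemma 2 hold together.

On this event, each $Y_i$ is covered by some $A_j$. By the definition of $\mathcal E$, this gives $L(Y_i,Y_i+U_{j,l})\le1/\alpha$ for some $l$. By (6), every factor in (5) is then at most $M/\alpha$, and the same holds with the sides exchanged. Thus

$$\Pr\big[\max\{g_N(V),g_N(W)\}\le e^\Delta g_{2N}(V+W)\big]\ge4/5.\tag{7}$$

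Suppose that $P$ is continuous and $D\ge\Delta$. Then $D>0$, so $m\ge9$, and (7) contradicts Lemma 1.

Suppose that $P$ is discrete. Lemma 4 gives an affine subspace $H$ of dimension $O(\Delta)$ with $\Pr[V\in H]\ge e^{-O(\Delta)}$. Conditioning on $N-n$ of the summands of $V$, we find a translate $H'$ that contains the sum of a $Q$-pool with at least this probability. Since $Q^n\le\gamma^{-2}P^n$, we get $\Pr[S\in H']\ge\gamma^2e^{-O(\Delta)}$. Hence $d_n(P)=O(\Delta)$.

Finally, $\Delta=O\big(\gamma^{-1}\ln(1/\gamma)\,n\ln(n/(\alpha\gamma))\big)$. For large enough $C$, condition (4) therefore yields a contradiction in both cases. □

For discrete data, Theorem 6 is an inverse theorem. If a fixed fraction of the pools escapes tracing, then the sum lies in an affine subspace of dimension $O(n\ln(n/\alpha))$ with probability at least $(\alpha/n)^{O(n)}$. By the example after Definition 1, the theorem also applies to genotypes with arbitrarily long-range dependence, as long as no marker is almost determined by the preceding ones.

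### 3.2 Numerical Results

The constants of Theorem 6 are too large for current miRNA studies, but those of Theorem 5 are not. Table 1 evaluates the latter for the 466 expressed miRNAs and four case-group sizes of [3]. The last row combines the roughly 5,000 known miRNAs quoted there with the recommended pool size of a couple of hundred. Each entry holds for every continuous population in our threat model.

| Markers $m$ | Pool size $n$ | Power at least | Ratio $\beta/\alpha$ at least |
|---|---|---|---|
| 466 | 13 | 2.5% | 100,000 |
| 466 | 20 | 1.5% | 1,500 |
| 466 | 35 | 0.88% | 60 |
| 466 | 124 | 0.24% | 3 |
| 5,000 | 200 | 0.15% | 4,000 |

**Table 1:** Guarantees of Theorem 5, rounded down.

## 4. MEMBERSHIP PROTECTION

In this section, we examine how much protection a favorable population can provide. Two examples show that the results above leave little room for improvement.

### 4.1 Gaussian Populations

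**Theorem 7.** *For a nondegenerate Gaussian population on $\mathbb R^m$, every attack and every $\lambda\in(0,1]$ satisfy*

$$\beta^{1+\lambda}\le\alpha^\lambda\exp\Big(\frac{\lambda(1+\lambda)m}{2(n-1)}\Big).$$

PROOF. This is a standard Rényi-divergence calculation. By an affine change of variables, we may take $P=\mathcal N(0,I)$. Each coordinate of $(X_1,S/\sqrt n)$ is then a standard normal pair with correlation $\rho=1/\sqrt n$. For a member, it contributes

$$-\tfrac12\ln(1-\rho^2)+\tfrac\rho2(G_1^2-G_2^2)$$

to $\ln L$, where $G_1,G_2$ are the standardized sum and difference of the pair. These are independent standard normals, so

$$E\big[L(X_1,S)^\lambda\big]=(1-1/n)^{-\lambda m/2}(1-\lambda^2/n)^{-m/2}\le\exp\Big(\frac{(\lambda+\lambda^2)m}{2(n-1)}\Big).$$

Hölder's inequality gives $\beta^{1+\lambda}\le\alpha^\lambda E[L(X_1,S)^\lambda]$. □

Take $\lambda=1$, and suppose that $\alpha\le n^{-4}$ and $m\le\frac14(n-1)\ln(1/\alpha)$. Then any attack traces the pool with probability at most $n\beta\le\alpha^{1/8}$. Together with Theorem 6, this answers our question. For $\alpha\le n^{-4}$, the number of markers needed to trace every continuous population with probability 0.99 is $\Theta(n\ln(1/\alpha))$.

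Theorem 7 also gives

$$\ln\frac\beta\alpha\le\frac{(1+\lambda)m}{2(n-1)}+\frac{\ln(1/\beta)}\lambda.$$

Define the *privacy exponent* of a population as the supremum of $\ln(\beta/\alpha)$ over attacks with power at least $0.3/(n-1)$. When $m/(n\ln n)\to\infty$, the Gaussian's exponent is at most $(1+o(1))\,m/(2(n-1))$. By Theorem 5, every continuous population has an exponent of at least $(\ln2-o(1))\,m/(2(n-1))$. The best density thus gains at most a factor $1/\ln2+o(1)\approx1.44$.

### 4.2 Scale Mixtures

Dependence can still change how many members are at risk. In the next example, the member with the largest scale masks all the others.

**Theorem 8.** *For all $m\ge1$, $n\ge2$ and $\eta>0$, there is a finite mixture of nondegenerate Gaussians on $\mathbb R^m$ with the following property. Every attack with false-positive rate $\alpha$ has*

$$\beta\le1/n+2\alpha^{1-1/n}+\eta,$$

*and flags two or more members with probability at most $2n\alpha^{1-1/n}+\eta$.*

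PROOF. Let $X_i=R^{J_i}G_i$, where $R>1$, $J_i$ is uniform on $\{1,\dots,M\}$, and $G_i\sim\mathcal N(0,I)$, all independently. Put $U=X_2+\dots+X_n$ and $J^*=\max_{i\ge2}J_i$. Let $\psi(x,s)$ be the probability that the attack flags $x$ given $s$.

Given the labels $J_i$, the vector $U$ is a spherical Gaussian with standard deviation at least $R^{J^*}$. Shifting it by a fixed vector $x$ changes its law by at most $\|x\|/R^{J^*}$ in total variation. For $i\in\{0,1\}$, on the event $J_i<J^*$, replacing $X_i+U$ by $U$ therefore changes the expectations below by at most $\xi:=\sqrt m/R$.

The pair $(X_1,X_0+U)$ is distributed as a non-member together with a pool sum. Hence

$$\alpha\ge E\big[\psi(X_1,U)1_{\{J_0<J^*\}}\big]-\xi=E\Big[\psi(X_1,U)\frac{J^*-1}M\Big]-\xi.$$

Let $v=(\alpha+\xi)^{1/n}$, and split according to whether $(J^*-1)/M\ge v$. This gives $E[\psi(X_1,U)]\le v^{n-1}+(v+1/M)^{n-1}$, and so

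$$b:=E\big[\psi(X_1,S)1_{\{J_1<J^*\}}\big]\le v^{n-1}+(v+1/M)^{n-1}+\xi.$$

As $M,R\to\infty$, the right-hand side tends to $2\alpha^{1-1/n}$, uniformly in $\alpha\in[0,1]$.

The power is at most $b+\Pr[J_1\ge J^*]\le b+1/n+1/M$. If two members are flagged, then either one of them has a label below the maximum, or two labels coincide. This has probability at most $nb+n^2/M$. Taking $M$ and $R$ large proves both claims. □

Consequently, independence cannot be dropped from Theorem 4, and the order $1/n$ of the power in Theorem 5 is optimal at small false-positive rates. Likewise, Theorem 6 cannot promise a second member at small $\alpha$, however large $m$ is.

## 5. RELATED WORK

Here, we compare our results with earlier attacks and credit the ideas that our proofs borrow.

Sankararaman et al. [20] derived the linear threshold for independent genotypes. Dwork et al. [11] made tracing robust to noise for product distributions with suitably random means. Azize and Basu [2] determined the asymptotic power against a fixed victim, for independent markers under moment conditions. Haghifam et al. [14] studied how many reference samples the adversary needs for Gaussians with arbitrary covariance.

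For structured dependence, Murakonda et al. [17] bounded attacks on released graphical models. Oakley et al. [18] attacked exact means of Bayesian-network populations, with proofs for product populations and two families with repeated attributes. Berrang et al. [6] revisited the attacks used in [3] under noisy or temporally mismatched profiles. Several of these works handle noise or limited knowledge, which we do not. To our knowledge, however, no earlier tracing guarantee covers all densities, or all discrete populations of large effective dimension.

On the defense side, noiseless privacy [4, 7, 10] gives conditions on the data under which exact sums are private. Theorems 5 and 6 limit the dimension in which any such condition can hold for i.i.d. continuous records.

The closest mathematical result is the monotonicity of entropy of Artstein et al. [1]. In its vector form, and when the entropies are finite, it gives $I(X_1;S)\ge\frac m2\ln\frac n{n-1}$, with equality for Gaussians. This bounds only the expectation of $\ln L$. That expectation can be dominated by an event of arbitrarily small probability, so by itself it guarantees no fixed power.

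Our telescoping product and Lemma 3 are pointwise forms of the entropy-increment argument of Kaimanovich and Vershik [16], with Young's inequality in place of the entropy power inequality. The proof of Lemma 2 combines two familiar devices: passing to a densest sub-hypergraph, and leave-one-out symmetry. Characteristic functions have been used before to bound the maximal correlation of sums without moments [9], and Theorem 4 adapts that idea. The deep input in the discrete case is Theorem 3, due to Gowers, Green, Manners and Tao [12, 13].

## 6. CONCLUSION AND FUTURE WORK

We asked whether some real-valued population keeps exact means private far beyond the linear threshold. For continuous populations and an adversary who knows them, the answer is no: $O(n\ln(n/\alpha))$ markers suffice to trace 99% of the pools. Dependence can concentrate the risk on a single participant, but it cannot remove the risk. The same applies to the hiding mechanism of [3] with a fixed set of released markers, since marginals of a density are again densities. A study that releases more means than this should not rely on the complexity of its data for protection.

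Several questions remain. We have not shown that the Gaussian is asymptotically the most private density, as a factor $1/\ln2$ separates our bounds. We have also not optimized the dependence on $\gamma$ in Theorem 6. That theorem does not cover populations that are neither continuous nor discrete, such as zero-inflated ones, nor means that are rounded or perturbed before release. Finally, it would be useful to know when an efficient adversary with only reference samples can match it.
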